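\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\mL}{\mathscr L}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bA}{{\bf A}}\newcommand{\bB}{{\bf B}}\newcommand{\bC}{{\bf C}}
\newcommand{\bD}{{\bf D}}\newcommand{\bF}{{\bf F}}\newcommand{\bG}{{\bf G}}
\newcommand{\bH}{{\bf H}}\newcommand{\bI}{{\bf I}}\newcommand{\bK}{{\bf K}}
\newcommand{\bM}{{\bf M}}\newcommand{\bN}{{\bf N}}\newcommand{\bP}{{\bf P}}
\newcommand{\bT}{{\bf T}}\newcommand{\bU}{{\bf U}}\newcommand{\bW}{{\bf W}}
\newcommand{\bX}{{\bf X}}\newcommand{\bY}{{\bf Y}}\newcommand{\bz}{{\bf z}}
\newcommand{\cA}{\mathcal A}\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
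\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Unbiased and exactly maximin modification of the LRT for the equality of two high-dimensional covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension exceeds a sample size, Zhang, Hu and Bai make the likelihood ratio test (LRT) for two covariance matrices well defined by deleting the eigenvalues $0$ and $1$ of the Beta matrix and keeping Bartlett's weights. We ask which weights are correct after the deletion, and whether the resulting test has any exact optimality. For normal samples and every dimension below the total degrees of freedom, we find the law of the retained eigenvalues under the alternative and show that exactly one weighting gives an unbiased test. Once the dimension exceeds both sample sizes, Bartlett's two weights must be interchanged. In that regime, under explicit conditions on the sizes, the reweighted test is the unique maximin test against alternatives in which each population varies in directions where the other does not. This holds in finite samples and among all tests, although the Hunt--Stein theorem does not apply. In high dimensions the reweighted test is uniformly consistent, while the original weights can give power tending to zero against a fixed change of scale.
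\end{abstract}

\section{Introduction}

Pooling two sample covariance matrices, as in discriminant analysis or Hotelling's two-sample test, presumes that the populations share a covariance matrix. The standard check is the likelihood ratio test (LRT) of \citet{Wilks32}, in the form given to it by \citet{Bartlett37}. Let $\bz_i^{(l)}\sim N(\bm\mu_l,\Sigma_l)$, $i=1,\dots,N_l$, $l=1,2$, be independent $p$-dimensional observations, and consider
\begin{equation}\label{hypo}
H_0:\ \Sigma_1=\Sigma_2\quad\mbox{versus}\quad H_1:\ \Sigma_1\ne\Sigma_2 .
\end{equation}
Put $n_l=N_l-1\ge1$, $n=n_1+n_2$ and $c_l=n_l/n$. Let $\bW_l$ be $n_l$ times the $l$th sample covariance matrix, and let $\bB_n=\bW_1(\bW_1+\bW_2)^{-1}$ be the Beta matrix. Bartlett's test rejects for small values of $c_1\log|\bB_n|+c_2\log|\bI-\bB_n|$, which is undefined if $p>\min(n_1,n_2)$. \citet{ZHB} extended it to $p<n$ by using
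\begin{equation}\label{zhb}
\mL=\sum_{\lambda\in(0,1)}[c_1\log\lambda+c_2\log(1-\lambda)],
\qquad \tilde\mL=\sum_{\lambda\in(0,1)}\log\lambda ,
\end{equation}
where $\lambda$ runs over the eigenvalues of $\bB_n$. They call $\tilde\mL$ the lite LRT. In low dimensions the weights $c_1,c_2$ have an exact justification, namely that they make the test unbiased. Does this justification survive the deletion of eigenvalues? And since \eqref{zhb} no longer comes from maximizing a likelihood, is a statistic of this form optimal in any exact sense?

Three lines of earlier work bear on these questions. (i) Limit theory. For $p<\min(n_1,n_2)$, see \citet{BJYZ} and \citet{JiangYang} under $H_0$, and \citet{ZBY} under $H_1$. For singular sample covariance matrices, the central limit theorem of \citet{BHPZ} gives the null limits of \eqref{zhb} and of related trace statistics \citep{ZHB,ZHB20,Koo}. These results calibrate a statistic but do not select it. (ii) Unbiasedness. \citet{SN} proved that Bartlett's test is unbiased, following an argument of \citet{Pitman}, and \citet{Perlman} treated several populations. \citet{DasGupta} showed that the weights $N_l/(N_1+N_2)$ give a biased test if $N_1\ne N_2$. All of these require $p\le n_l$ for every sample. (iii) Optimality. For nonsingular sample covariance matrices, \citet{KS} exhibited determinant tests as Bayes tests, and a recent preprint \citep{Exact} shows that Bartlett's test minimizes an integrated type II error among affine invariant tests. Maximin properties among all tests are harder. The general linear group is not amenable, so the Hunt--Stein theorem does not apply, and Stein's example of a best invariant test that can be beaten arises in problem \eqref{hypo} itself \citep[Chapters 6 and 8]{LR}. Even for Hotelling's $T^2$ test, exact maximin results needed special arguments \citep{GKS,Sal}.

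We answer both questions. There is exactly one unbiased weighting. It differs from $(c_1,c_2)$ whenever $n_1\ne n_2$ and some eigenvalue is deleted, and for $p\ge\max(n_1,n_2)$ it is $(c_2,c_1)$. Moreover, we construct proper priors on $H_0$ and $H_1$ whose Bayes factor is a function of a truncated statistic. Together with unbiasedness, this shows that the reweighted test is exactly maximin among all tests over a natural class of alternatives. We know of no earlier finite-sample maximin result for \eqref{hypo} with $p>1$ that is not restricted to invariant tests.

Section 2 states the results. Section 3 works out an example, and Section 4 discusses what remains open. The proofs are in the appendix.

\section{Main results}

We first fix the notation. Let
\[
k_l=\max(p-n_l,0),\qquad d=p-k_1-k_2,\qquad m_l=d+|p-n_l|,\qquad w_*=m_1/n .
\]
Table \ref{tab:par} lists these quantities. In every case $m_1+m_2=n$ and $m_l\ge d$.

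\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\hline
Regime & $d$ & $(m_1,m_2)$ & $w_*$\\ \hline
$p\le\min(n_1,n_2)$ & $p$ & $(n_1,n_2)$ & $c_1$\\
$n_1\le p\le n_2$ & $n_1$ & $(p,n-p)$ & $p/n$\\
$n_2\le p\le n_1$ & $n_2$ & $(n-p,p)$ & $1-p/n$\\
$\max(n_1,n_2)\le p<n$ & $n-p$ & $(n_2,n_1)$ & $c_2$\\ \hline
\end{tabular}
\caption{Effective dimension, effective degrees of freedom and unbiased weight.}\label{tab:par}
\end{table}

Two assumptions are in force throughout.
\begin{itemize}
\item (Normality Assumption:) The observations are independent and normal. The matrices $\Sigma_1,\Sigma_2$ are nonsingular unless stated otherwise.
\item (Dimensions Assumption:) $1\le p<n$. The cases $p=n_1$ and $p=n_2$ are allowed.
\end{itemize}
Delete the $k_1$ smallest and the $k_2$ largest eigenvalues of $\bB_n$, and call the remaining ones $\lambda_1,\dots,\lambda_d$ the \emph{retained} eigenvalues. For nonsingular $\Sigma_l$ these are almost surely the eigenvalues in $(0,1)$. For $0\le w\le1$ define
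\[
\mL_w=\sum_{i=1}^d[w\log\lambda_i+(1-w)\log(1-\lambda_i)],
\]
so that $\mL=\mL_{c_1}$ and $\tilde\mL=\mL_1$. Fix $\alpha\in(0,1)$, and let $t_w$ be the $\alpha$-quantile of $\mL_w$ under $H_0$. The test $\varphi_w$ rejects if $\mL_w\le t_w$, and also if $\bW_1+\bW_2$ is singular. We write $\mL_*=\mL_{w_*}$ and $\varphi_*=\varphi_{w_*}$.

Let $\Theta=\diag(\theta_1,\dots,\theta_p)$ hold the eigenvalues of $\Sigma_1\Sigma_2^{-1}$. A \emph{Haar matrix} is a uniformly distributed matrix with orthonormal columns. Let $\bF_0$ be a $d\times d$ positive definite random matrix with density
\begin{equation}\label{f}
f(\bF)\propto|\bF|^{m_1/2}|\bI+\bF|^{-n/2}\quad\mbox{with respect to}\quad \nu(d\bF)=|\bF|^{-(d+1)/2}d\bF .
\end{equation}
The first theorem says that a singular problem is a mixture of nonsingular ones.

\begin{theorem}\label{th1}
Let $\bH_1$ and $\bH_2$ be Haar matrices of sizes $p\times(p-k_1)$ and $(p-k_1)\times d$, with $\bH_1,\bH_2,\bF_0$ independent, and put
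\[
\Theta_*=\{\bH_2'(\bH_1'\Theta\bH_1)^{-1}\bH_2\}^{-1}.
\]
Then the numbers $\lambda_i/(1-\lambda_i)$, $i=1,\dots,d$, are jointly distributed as the eigenvalues of $\Theta_*^{1/2}\bF_0\Theta_*^{1/2}$.
\end{theorem}

\begin{remark}
Under $H_0$ we have $\Theta_*=\bI$, and the retained eigenvalues have density proportional to
\begin{equation}\label{jac}
\prod_{i}\lambda_i^{(m_1-d-1)/2}(1-\lambda_i)^{(m_2-d-1)/2}\prod_{i<j}|\lambda_i-\lambda_j| .
\end{equation}
This null case follows from the classical interchange of dimension and degrees of freedom \citep[Chapter 10]{Muirhead}; see also \citet{Mitra} on singular Beta matrices. Hence $\mL_*$ has the null law of Bartlett's statistic in dimension $d$ with degrees of freedom $(m_1,m_2)$, and existing critical values can be used. What we need from Theorem \ref{th1} is that the same $(m_1,m_2)$ serve under every alternative.
\end{remark}

We can now determine the weights.

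\begin{theorem}\label{th2}
For every $\alpha\in(0,1)$, the test $\varphi_w$ is unbiased if and only if $w=w_*$. More precisely:
\begin{enumerate}
\item[(a)] The power of $\varphi_*$ is strictly larger than $\alpha$ whenever $\Sigma_1\ne\Sigma_2$.
\item[(b)] If $\pi_w(s)$ is the power of $\varphi_w$ at $\Sigma_1=e^s\Sigma_2$, and $\E_0$ is expectation under $H_0$, then
\begin{equation}\label{slope}
\frac{d\pi_w}{ds}(0)=-\frac{nd}{2}\,(w-w_*)\,\E_0\big[e^{-n(\mL_w-t_w)/2}\,{\bf 1}\{\mL_w>t_w\}\big].
\end{equation}
\end{enumerate}
\end{theorem}

By Table \ref{tab:par}, the test that rejects for small $\mL$ is unbiased if $p\le\min(n_1,n_2)$ or $n_1=n_2$. In all other cases it is biased at every level. At the largest dimension allowed, more is true. Call a test \emph{invariant} if it depends only on the eigenvalues of $\bB_n$, which are the maximal invariant of $(\bW_1,\bW_2)$ under affine transformations.

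\begin{corollary}\label{cor1}
If $d=1$, in particular if $p=n_1+n_2-1$, then $\varphi_*$ is uniformly most powerful among unbiased invariant tests of level $\alpha$.
\end{corollary}

\begin{remark}
For non-normal data with excess kurtoses $\Delta_l$, \citet{ZHB} found a fourth-moment term in the limiting variance of $\mL$ that is absent when $p<\min(n_1,n_2)$. Substituting Table \ref{tab:par} into their formulas shows that this term, and the corresponding term for $\tilde\mL$, equal
\[
\Big(\frac{p\Delta_1}{n_1}+\frac{p\Delta_2}{n_2}\Big)\frac{d^2}{p^2}\,(w-w_*)^2
\]
with $w=c_1$ and $w=1$ respectively. So the term measures the distance from the unbiased weight.
\end{remark}

We turn to optimality among all tests. A test may now be any measurable, possibly randomized, function of the observations. It has level $\alpha$ if it rejects with probability at most $\alpha$ for all means and all nonsingular $\Sigma_1=\Sigma_2$. Its \emph{minimum power} over a class of pairs $(\Sigma_1,\Sigma_2)$ is the infimum of its power over that class and over all means. A level $\alpha$ test is \emph{maximin} if it maximizes the minimum power. Fix integers $r_1,r_2$ with
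\begin{equation}\label{r}
0\le r_1\le k_1,\qquad 0\le r_2\le k_2,\qquad 1\le r:=r_1+r_2\le n-p,
\end{equation}
and consider the class of pairs of nonnegative definite matrices
\[
\cA=\{(\Sigma_1,\Sigma_2):\ \Sigma_1+\Sigma_2\mbox{ is nonsingular},\ \dim\ker\Sigma_l\ge r_l,\ l=1,2\}.
\]
Thus population $l$ is constant in at least $r_l$ directions in which the other population varies, and nothing else is assumed. Since $r_l\le k_l$, these $r_l$ directions cannot be seen from the rank of $\bW_l$. Let $\cA_0\subset\cA$ consist of the pairs $(\bM\Sigma_1^0\bM',\bM\Sigma_2^0\bM')$, where $\bM$ is nonsingular and
\[
\Sigma_1^0=\diag({\bf 0}_{r_1},\bI_{r_2},\bI_{p-r}),\qquad \Sigma_2^0=\diag(\bI_{r_1},{\bf 0}_{r_2},\bI_{p-r}).
\]

\begin{theorem}\label{th3}
Assume \eqref{r} and put $w=r_1/r$. Let $\beta$ be the probability that $\mL_w\le t_w$ when the $\lambda_i$ have the density \eqref{jac} with $m_l$ replaced by $m_l-r_l$.
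\begin{enumerate}
\item[(a)] The test $\varphi_w$ has power $\beta$ throughout $\cA_0$. Every level $\alpha$ test has minimum power at most $\beta$ over $\cA_0$, and equality forces it to coincide with $\varphi_w$ almost everywhere.
\item[(b)] If $r_1n_1=r_2n_2$, then $w=w_*$ and the minimum power of $\varphi_*$ over $\cA$ is $\beta$. Hence $\varphi_*$ is the unique maximin test against $\cA$.
\item[(c)] If $r_2=0$, then the lite LRT $\varphi_1$ has minimum power $\beta$ over $\{(\Sigma_1,\Sigma_2)\in\cA:\Sigma_1\preceq\Sigma_2\}$. Hence it is the unique maximin test against this class.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) needs $p>\max(n_1,n_2)$, and one test is maximin for all admissible $(r_1,r_2)$ at once. If $n_1=n_2<p\le n-2$, it applies with $r_1=r_2=1$ and shows that the statistic $\mL$ of \citet{ZHB} is exactly optimal. For their design $(n_1,n_2,p)=(25,35,40)$ and its multiples, it applies with $(r_1,r_2)=(7,5)$, and there $\mL$ is not maximin. Part (c) applies with $r_1=1$ whenever $n_1<p<n$.
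\end{remark}

The singular matrices in $\cA$ can be replaced by nonsingular ones in the limit. For $K>1$, let $\cA_K$ be the class of nonsingular pairs for which at least $r_1$ of the $\theta_i$ are below $1/K$ and at least $r_2$ are above $K$.

\begin{corollary}\label{cor2}
In the setting of Theorem \ref{th3}(b), every level $\alpha$ test has minimum power at most $\beta$ over each $\cA_K$. The minimum power of $\varphi_*$ over $\cA_K$ tends to $\beta$ as $K\to\infty$.
\end{corollary}

The last theorem shows how much the choice of weight matters in high dimensions. Put
\[
\rho^2=\sum_{i=1}^p\min\{(\log\theta_i)^2,1\}.
\]

\begin{theorem}\label{th4}
Let $d\to\infty$, with $n_l/n$ and $|p-n_l|/n$ bounded away from zero for $l=1,2$.
\begin{enumerate}
\item[(a)] The power of $\varphi_*$ tends to one along every sequence of alternatives with $\rho^2(n-p)/p\to\infty$.
\item[(b)] Suppose that $c_1-w_*\to\delta\ne0$. For every fixed $s$ with $0<s/\delta<8$, the power of $\varphi_{c_1}$ at $\Sigma_1=e^s\Sigma_2$ tends to zero.
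\item[(c)] Suppose again that $c_1-w_*\to\delta\ne0$. For every $z>0$ there is a bounded sequence $s_n$ with $s_n/\delta\ge4$ such that, at $\Sigma_1=e^{s_n}\Sigma_2$,
\[
\liminf\P(|\mL-\E_0\mL|\le z)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $p/n$ has a limit in $(0,1)$, as in \citet{ZHB}. Then (a) only requires $\rho\to\infty$, with no bound on the $\theta_i$. This order is optimal even if $\Sigma_2=\bI$ is known. Indeed, \citet{CaiMa} show that for each $\gamma\in(\alpha,1)$ there is $b>0$ such that no level $\alpha$ test has asymptotic minimum power $\gamma$ over $\|\Sigma_1-\bI\|_F\ge b\sqrt{p/n_1}$. In the same regime the null variance of $\mL$ is bounded away from zero. So (c) shows that rejecting in both tails does not repair $\mL$: the two-sided test is inconsistent along alternatives with $\rho^2$ of order $p$.
\end{remark}

\section{An example}

Take $(n_1,n_2,p)=(2,4,5)$, for which the power can be computed in closed form. Here $d=1$, $(m_1,m_2)=(4,2)$, $c_1=1/3$ and $w_*=2/3$. Put $F=\lambda_1/(1-\lambda_1)$. By Theorem \ref{th1}, $\P(F\le x)=\{x/(\theta+x)\}^2$ when $\Sigma_1=\theta\Sigma_2$. At level $0.05$, the test $\varphi_{c_1}$ accepts when $0.000626<F<38.49$, and $\varphi_*$ accepts when $0.1551<F<61.04$. Table \ref{tab:pow} gives the powers. The original weights gain some power for $\theta>1$, but they almost never detect a hundredfold decrease.

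\begin{table}[htbp]
\centering
\begin{tabular}{lccccccc}
\hline
$\theta$ & 0.01 & 0.1 & 0.5 & 1 & 2 & 10 & 100\\ \hline
$\varphi_{c_1}$ & 0.004 & 0.005 & 0.025 & 0.050 & 0.096 & 0.370 & 0.923\\
$\varphi_*$ & 0.883 & 0.373 & 0.072 & 0.050 & 0.068 & 0.262 & 0.856\\ \hline
\end{tabular}
\caption{Power at $\Sigma_1=\theta\Sigma_2$ for $(n_1,n_2,p)=(2,4,5)$ and $\alpha=0.05$.}\label{tab:pow}
\end{table}

A trace of this effect can be seen in the simulations of \citet{ZHB}, which use only $\theta\ge1$. Their singular designs $(25,35,40)$, $(25,35,30)$ and $(35,25,30)$ have $c_1-w_*=-1/6$, $-1/12$ and $1/12$. In the first two, the alternatives of Theorem \ref{th4}(b) and (c) lie on the side $\theta<1$, which was not simulated. In the third they lie on the simulated side, and Table 1 of the arXiv version reports a power that falls from $0.109$ to $0.075$ as $\theta$ increases.

\section{Conclusion and discussion}

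Deleting the eigenvalues $0$ and $1$ changes the degrees of freedom from $(n_1,n_2)$ to $(m_1,m_2)$, and Bartlett's weights have to change with them. The resulting test is strictly unbiased for every $p<n_1+n_2$. Under the conditions of Theorem \ref{th3}(b) it is also exactly maximin among all tests.

Our theorems assume normality. The condition $r_1n_1=r_2n_2$ can be met only if $n_1$ and $n_2$ have a large enough common divisor, and we have not found the maximin test against $\cA$ without it. We do not know how far the bound $r\le n-p$ can be relaxed. We also do not know whether a truncated statistic can be made unbiased for three or more populations.

\appendix
\section{Appendix}

We write $W_a(b,\Sigma)$ for the possibly singular Wishart law in dimension $a$ with $b$ degrees of freedom. We often use the polar decomposition of a $b\times a$ standard normal matrix with $b\ge a$. It has the form $\bH\bA^{1/2}$, where $\bH$ is Haar, $\bA\sim W_a(b,\bI)$, and the two are independent.

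\subsection{Proof of Theorem \ref{th1}}

By invariance we may use any pair $(\Sigma_1,\Sigma_2)$ with the given $\theta_i$. Suppose first that $p>n_1$, and take $\Sigma_1=\bI$, $\Sigma_2=\Theta^{-1}$. Then $\bW_1=\bH_1\bA\bH_1'$, where $\bA\sim W_{n_1}(p,\bI)$ and $\bH_1,\bA,\bW_2$ are independent. Condition on $\bH_1$ and complete its columns to an orthonormal basis. Let $\bC_{ij}$ be the blocks of $\bW_2$ in this basis. The block $\bC_{22}$ has order $p-n_1<n_2$, so it is almost surely nonsingular. With $\bC=\bC_{11}-\bC_{12}\bC_{22}^{-1}\bC_{21}$,
\[
|(1-\lambda)\bW_1-\lambda\bW_2|=(-\lambda)^{k_1}\,|\bC_{22}|\,|(1-\lambda)\bA-\lambda\bC| .
\]
Thus $\bB_n$ has $k_1$ zero eigenvalues together with the eigenvalues of $\bA(\bA+\bC)^{-1}$.

The matrix $\bC$ is the residual sum of squares in a normal regression with $n_2$ observations and $p-n_1$ regressors. Its error covariance is the corresponding Schur complement of $\Sigma_2$, which is $(\bH_1'\Theta\bH_1)^{-1}$. Hence, given $\bH_1$, we have $\bC\sim W_{n_1}(n-p,(\bH_1'\Theta\bH_1)^{-1})$, independently of $\bA$. Deleting the $k_1$ zeros therefore amounts to the substitution
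\[
(p,n_1,n_2,\Theta)\ \longrightarrow\ (n_1,\ p,\ n-p,\ \bH_1'\Theta\bH_1).
\]
This sets $k_1$ to zero and leaves $k_2$, $d$, $|p-n_1|$ and $|p-n_2|$ unchanged. Interchanging the samples shows that, if $p>n_2$, deleting the $k_2$ unit eigenvalues amounts to
\[
(p,n_1,n_2,\Theta)\ \longrightarrow\ (n_2,\ n-p,\ p,\ (\bH'\Theta^{-1}\bH)^{-1})
\]
with $\bH$ a Haar matrix of size $p\times n_2$. Apply the two substitutions in turn. If $k_l=0$, the corresponding Haar matrix is square and does not change the eigenvalues. We arrive at the nonsingular problem $(d,m_1,m_2,\Theta_*)$.

In that problem, by \citet{James}, the roots $x_i=\lambda_i/(1-\lambda_i)$ have density proportional to
\[
\prod_i x_i^{(m_1-d-1)/2}\prod_{i<j}|x_i-x_j|\int_{O(d)}|\bI+\Theta_*^{-1}\bU\diag(x_i)\bU'|^{-n/2}\,d\bU .
\]
By \eqref{f}, this is the eigenvalue density of $\Theta_*^{1/2}\bF_0\Theta_*^{1/2}$ given $\Theta_*$. \qed

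\subsection{Proof of Theorem \ref{th2} and Corollary \ref{cor1}}

By Theorem \ref{th1}, we may regard $\mL_w$ as the function $\mL_w(\bF)=w\log|\bF|-\log|\bI+\bF|$ evaluated at $\bF=\Theta_*^{1/2}\bF_0\Theta_*^{1/2}$. It is analytic and nonconstant, so its law has no atoms.

\begin{proof}[Proof of part (a)]
We apply the argument of \citet{Pitman} and \citet{SN} conditionally on $\Theta_*$. Since $f\propto\exp(n\mL_*/2)$, the acceptance region is $A=\{f>\kappa\}$ for some $\kappa>0$. The function $x^{m_1}(1+x)^{-n}$ vanishes at $0$ and $\infty$. Hence $A$ is relatively compact in the positive definite cone, and $0<\nu(A)<\infty$. The map $g(\bF)=\Theta_*^{-1/2}\bF\Theta_*^{-1/2}$ preserves $\nu$, so
\[
(1-\alpha)-\P(\mbox{accept}\mid\Theta_*)=\int_Af\,d\nu-\int_{gA}f\,d\nu
=\int_{A\setminus gA}(f-\kappa)\,d\nu+\int_{gA\setminus A}(\kappa-f)\,d\nu\ \ge\ 0 .
\]
Equality forces $gA=A$ up to a null set, and then $g^jA=A$ up to a null set for all $j$. If $\Theta_*{\bf v}=\theta{\bf v}$ with $\theta\ne1$, then $g^j$ multiplies ${\bf v}'\bF{\bf v}$ by $\theta^{-j}$, so $g^jA$ and $A$ are disjoint for large $j$. The inequality is therefore strict unless $\Theta_*=\bI$.

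It remains to see that $\P(\Theta_*\ne\bI)>0$ if some $\theta_i\ne1$. Choose the columns of $\bH_1$ and $\bH_2$ to be coordinate vectors, in such a way that $\bH_1\bH_2$ contains the $i$th one. Then $\theta_i$ is an eigenvalue of $\Theta_*$. By continuity, $\Theta_*\ne\bI$ on a nonempty open set of pairs $(\bH_1,\bH_2)$.
\end{proof}

\begin{proof}[Proof of part (b)]
Now $\Theta_*=e^s\bI$. Put $\bB=\bF_0(\bI+\bF_0)^{-1}$. The matrix $e^s\bF_0$ has $\nu$-density $f(e^{-s}\bF)$. Its score in $s$ is bounded, and at $s=0$ it equals $S=(n\tr\bB-m_1d)/2$. Also
\[
\frac{d}{ds}\mL_w(e^s\bF_0)\Big|_{s=0}=wd-\tr\bB=(w-w_*)d-\frac2nS .
\]
Let $\psi(x)=(1-e^{-n(x-t_w)/2}){\bf 1}\{x>t_w\}$. This function is bounded and Lipschitz, and it has a derivative $\dot\psi$ except at $t_w$. Differentiate $\E\psi(\mL_w(e^s\bF_0))$ at $s=0$, once through the density and once inside the expectation. This gives
\[
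\E_0[\psi(\mL_w)S]=\E_0\big[\dot\psi(\mL_w)\{(w-w_*)d-2S/n\}\big].
\]
Since $\psi(x)+2\dot\psi(x)/n={\bf 1}\{x>t_w\}$, we obtain
\[
\E_0[S\,{\bf 1}\{\mL_w>t_w\}]=(w-w_*)d\,\E_0\dot\psi(\mL_w).
\]
The left side is the derivative of $1-\pi_w$ at zero, which proves \eqref{slope}. The expectation in \eqref{slope} is positive. So for $w\ne w_*$ the power falls below $\alpha$ on one side of $s=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
If $d=1$, an invariant test is a function of $\Theta_*F_0$, where $F_0$ is a ratio of independent $\chi^2_{m_1}$ and $\chi^2_{m_2}$ variables. Its power is $\E\,\pi(\Theta_*)$, where $\pi(\theta)$ is its power at $\Theta=\theta\bI$. If the test is unbiased, then $\pi$ is the power function of an unbiased test for the equality of two normal variances. In that problem the uniformly most powerful unbiased test is the unbiased test that accepts on an interval of $F$ values \citep[Section 5.3]{LR}. By part (a), this test is $\varphi_*$. So $\varphi_*$ maximizes $\pi(\theta)$ for every $\theta$, and hence maximizes $\E\,\pi(\Theta_*)$.
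\end{proof}

\subsection{Proof of Theorem \ref{th3} and Corollary \ref{cor2}}

After an orthogonal transformation within each sample, the data consist of the two sample means and an independent $p\times n$ matrix $\bX=(\bX_1,\bX_2)$. The block $\bX_l$ has $n_l$ independent $N({\bf 0},\Sigma_l)$ columns, and $\bW_l=\bX_l\bX_l'$. We need two lemmas.

\begin{lemma}\label{lemsing}
Let $0\le r_l\le k_l$, $\Sigma_1=\diag({\bf 0}_{r_1},\bI_{r_2},\Gamma_1)$ and $\Sigma_2=\diag(\bI_{r_1},{\bf 0}_{r_2},\Gamma_2)$, with $\Gamma_1,\Gamma_2$ nonsingular. Then $\bW_1+\bW_2$ is almost surely nonsingular. The retained eigenvalues have the same law as in the problem with dimension $p-r_1-r_2$, degrees of freedom $(n_1-r_2,n_2-r_1)$ and covariance matrices $(\Gamma_1,\Gamma_2)$. In that problem $d$ is unchanged and $m_l$ becomes $m_l-r_l$.
\end{lemma}

\begin{proof}
We have
\[
\bX=\begin{pmatrix}{\bf 0}&\bA_2\\ \bA_1&{\bf 0}\\ \bC_1&\bC_2\end{pmatrix},
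\]
where $\bA_2$ and $\bA_1$ are standard normal of sizes $r_1\times n_2$ and $r_2\times n_1$. They have full row rank, because $k_1<n_2$ and $k_2<n_1$. Row operations do not change the eigenvalues of $\bB_n$. We may therefore replace $\bC_l$ by $\bC_l\bP_l$, where $\bP_l$ projects onto the orthogonal complement of the row space of $\bA_l$. Then
\[
\bW_1=\diag({\bf 0},\bA_1\bA_1',\bC_1\bP_1\bC_1'),\qquad \bW_2=\diag(\bA_2\bA_2',{\bf 0},\bC_2\bP_2\bC_2').
\]
The first two blocks give $r_1$ eigenvalues $0$ and $r_2$ eigenvalues $1$. The last blocks are independent Wishart matrices with the stated parameters. For them $p-n_l$ is replaced by $p-n_l-r_l$, so both $k_l$ and $|p-n_l|$ decrease by $r_l$.
\end{proof}

The second lemma is a form of the classical relation between Wishart and Beta matrices; see \citet{Uhlig} for the singular case. Say that a random matrix is \emph{standard on} a subspace if its rows are independent standard normal vectors of that subspace.

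\begin{lemma}\label{lemfac}
Let $a,c\le b$. Let $\bY$ be an $a\times b$ standard normal matrix, and let $\bT$ be the upper left $c\times a$ block of an independent $b\times b$ Haar matrix. Then, conditionally on the row space of $\bY$, the matrix $\bT\bY$ is standard on that space.
\end{lemma}

\begin{proof}
Write $\bY=\bA^{1/2}\bU'$, with $\bA\sim W_a(b,\bI)$ independent of the Haar matrix $\bU$. Let $\bH$ be the first $a$ columns of the $b\times b$ Haar matrix. Then $\bH\bA^{1/2}$ is standard normal and independent of $\bU$. The matrix $\bT\bY$ consists of the first $c$ rows of $(\bH\bA^{1/2})\bU'$.
\end{proof}

\begin{proof}[Proof of part (a)]
By Lemma \ref{lemsing} and \eqref{jac}, the test $\varphi_w$ has power $\beta$ on $\cA_0$. They also show that the likelihood ratio of the retained eigenvalues, for $\cA_0$ against $H_0$, is proportional to
\begin{equation}\label{lr}
\prod_{i=1}^d\lambda_i^{-r_1/2}(1-\lambda_i)^{-r_2/2}=\exp(-r\mL_w/2).
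\end{equation}
We construct proper priors on $H_0$ and on $\cA_0$ for which \eqref{lr} is the likelihood ratio of the whole data set. Let $\cR\subset\mathbb R^n$ be the row space of $\bX$. Both priors will have the property that
\begin{equation}\label{key}
\mbox{conditionally on $\cR$, the matrix $\bX$ is standard on $\cR$.}
\end{equation}

\emph{The prior on $H_0$.} Take $\Sigma_1=\Sigma_2=\bT\bT'$, where $\bT$ is the upper left $p\times p$ block of an $n\times n$ Haar matrix. Then $\bX=\bT\bY$ with $\bY$ standard normal. Lemma \ref{lemfac} shows that $\bX$ has rank $p$, so that $\bT$ is nonsingular, and that \eqref{key} holds.

\emph{The prior on $\cA_0$.} A data matrix from $(\Sigma_1^0,\Sigma_2^0)$ has three independent blocks of rows. They are $\bY_1=({\bf 0},\bA_2)$, $\bY_2=(\bA_1,{\bf 0})$ and a $(p-r)\times n$ standard normal matrix $\bC$. Take the following matrices, independent of these blocks and of each other:
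\begin{itemize}
\item $\bT_1$, the upper left $(n-p)\times r_1$ block of an $n_2\times n_2$ Haar matrix;
\item $\bT_2$, the upper left $(n-p)\times r_2$ block of an $n_1\times n_1$ Haar matrix;
\item $(\bK_1,\bK_2)$, the first $p$ rows of an $(n-r)\times(n-r)$ Haar matrix, split into $p-r$ and $n-p$ columns.
\end{itemize}
These blocks exist by \eqref{r}. Indeed $r_1\ge1$ implies $n-p<n_2$, $r_2\ge1$ implies $n-p<n_1$, and $p\le n-r$. A term with $r_l=0$ is omitted. Put $\bM=(\bK_2\bT_1,\bK_2\bT_2,\bK_1)$ and $\Sigma_l=\bM\Sigma_l^0\bM'$. Under this prior,
\[
\bX=\bK_1\bC+\bK_2\bY_0,\qquad \bY_0=\bT_1\bY_1+\bT_2\bY_2 .
\]

The row spaces of $\bY_1$ and $\bY_2$ are orthogonal. Condition on them, and let $\cR_0$ be their sum, with projection $\bP$. By Lemma \ref{lemfac}, applied to $\bA_2$ and to $\bA_1$, the matrix $\bY_0$ is standard on $\cR_0$. So is $\bC\bP$, and the four matrices $\bY_0$, $\bC\bP$, $\bC(\bI-\bP)$ and $(\bK_1,\bK_2)$ are independent. Since $\bK_1\bK_1'+\bK_2\bK_2'=\bI_p$, the matrix
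\[
\bX\bP=\bK_1\bC\bP+\bK_2\bY_0
\]
is standard on $\cR_0$ and independent of $(\bK_1,\bK_2,\bC(\bI-\bP))$.

Next, $\bX(\bI-\bP)=\bK_1\bC(\bI-\bP)$, and $\bC(\bI-\bP)$ is standard on the $(n-r)$-dimensional space $\cR_0^\perp$. Let $\cR_1$ be the row space of $\bC(\bI-\bP)$. Lemma \ref{lemfac} with $(a,b,c)=(p-r,n-r,p)$ shows that, given $\cR_1$, the matrix $\bX(\bI-\bP)$ is standard on $\cR_1$. Hence, given $\cR_0$ and $\cR_1$, the matrix $\bX$ is standard on the $p$-dimensional space $\cR_0\oplus\cR_1$. In particular $\bX$ has rank $p$ almost surely. It follows that $\bM$ is nonsingular, that the prior is carried by $\cA_0$, and that $\cR=\cR_0\oplus\cR_1$. This proves \eqref{key}.

\emph{The means.} Under both priors $\Sigma_l\preceq\bI$. For example, on $\cA_0$ we have $\Sigma_1=\bK_2\bT_2\bT_2'\bK_2'+\bK_1\bK_1'$ with $\bT_2\bT_2'\preceq\bI$. Following a device of \citet{KS}, let the vectors $\sqrt{N_l}\bm\mu_l$ be independent $N({\bf 0},\bI-\Sigma_l)$ given $(\Sigma_1,\Sigma_2)$. Under both mixtures the sample means are then independent $N({\bf 0},\bI/N_l)$ vectors, independent of $\bX$.

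\emph{The likelihood ratio.} Under both mixtures the law of $\cR$ is invariant under the compact group $O(n_1)\times O(n_2)$. The eigenvalues of $\bB_n$ give the principal angles between $\cR$ and $\mathbb R^{n_1}\times\{{\bf 0}\}$, and these angles label the orbits of the group. Given the eigenvalues, $\cR$ is therefore uniform on its orbit. By \eqref{key}, the conditional law of all the data given the eigenvalues is the same under the two mixtures. Their likelihood ratio is thus proportional to \eqref{lr}.

A level $\alpha$ test has size at most $\alpha$ under the null mixture. By the Neyman--Pearson lemma, its average power under the prior on $\cA_0$ is at most $\beta$. Equality forces it to equal $\varphi_w$ almost surely under the null mixture, which is equivalent to Lebesgue measure. Finally, the minimum power is at most the average power.
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
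Each class contains $\cA_0$, so by (a) it suffices to show that $\varphi_w$ has power at least $\beta$ on it. By simultaneous diagonalization, a pair in $\cA$ can be put in the form of Lemma \ref{lemsing}, with $\Gamma_1,\Gamma_2$ possibly singular. The rejection region is a closed set of matrices $\bX$. Replacing $\Gamma_l$ by $\Gamma_l+\varepsilon\bI$ and using the portmanteau theorem as $\varepsilon\to0$, we may assume that both are nonsingular. Lemma \ref{lemsing} then gives a reduced problem, in which $\{\mL_w\le t_w\}$ has probability $\beta\in(0,1)$ if $\Gamma_1=\Gamma_2$.

In (b), both $r_l$ are positive. Hence $p>\max(n_1,n_2)$ and $r_1/r_2=n_2/n_1=m_1/m_2$. This gives
\[
w=\frac{r_1}{r}=\frac{m_1}{n}=\frac{m_1-r_1}{n-r},
\]
so $w$ is the unbiased weight of both the original and the reduced problem. Theorem \ref{th2}(a), applied to the reduced problem at level $\beta$, shows that the power is at least $\beta$.

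In (c), $\Gamma_1\preceq\Gamma_2$, so $\Theta_*\preceq\bI$ in the reduced problem. The ordered eigenvalues of $\Theta_*\bF_0$ are then at most those of $\bF_0$. Since $\mL_1$ increases in each eigenvalue, the power is again at least $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Let $\varphi$ have level $\alpha$. Applying $\varphi$ after adding independent $N({\bf 0},\varepsilon\bI)$ noise to every observation gives another level $\alpha$ test. So the power of $\varphi$ at $(\Sigma_1+\varepsilon\bI,\Sigma_2+\varepsilon\bI)$, averaged over the prior on $\cA_0$, is at most $\beta$. This pair lies in $\cA_K$ with prior probability tending to one as $\varepsilon\to0$. The first claim follows.

For the second, take pairs in $\cA_K$ with $K\to\infty$, normalized by $\Sigma_1+\Sigma_2=\bI$. Along a subsequence they converge to a pair in $\cA$. Suppose that the limit has $\dim\ker\Sigma_l\le k_l$ for both $l$. Then $\mL_*$ is well defined and has no atoms in the limit, by Lemma \ref{lemsing}. So the power converges, and its limit is at least $\beta$ by Theorem \ref{th3}(b). Otherwise, say, $\ker\Sigma_1$ contains a subspace of dimension $k_1+1\le n_2$. On this subspace $\bW_1$ tends to zero and $\bW_2$ has a nonsingular limit in law. By the Courant--Fischer theorem the smallest retained eigenvalue tends to zero in probability, and the power tends to one.
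\end{proof}

\subsection{Proof of Theorem \ref{th4}}

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $\Theta$. The matrix $\bB=\bF_0(\bI+\bF_0)^{-1}$ has the Beta law with $(m_1,m_2)$ degrees of freedom. Thus $\E\bB=w_*\bI$, and by assumption $m_l-d\ge cn$. We use the identity
\begin{equation}\label{couple}
\mL_w(\Theta_*^{1/2}\bF_0\Theta_*^{1/2})=\mL_w(\bF_0)+w\log|\Theta_*|-\log|\bI+(\Theta_*-\bI)\bB|
\end{equation}
and three standard facts.

First, the extreme singular value bounds for normal matrices \citep{DS} give a fixed $\varepsilon\in(0,1/2)$ such that $\varepsilon\bI\preceq\bB\preceq(1-\varepsilon)\bI$ with probability tending to one.

Second, $\bB$ is distributed as $\bH'\bP\bH$, with $\bH$ an $n\times d$ Haar matrix and $\bP$ a projection of rank $m_1$. The Poincar\'e inequality on $SO(n)$ \citep[Chapter 5]{Meckes} gives
\begin{equation}\label{poin}
\Var g(\bB)\le CL^2/n
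\end{equation}
if $g$ is $L$-Lipschitz in the Frobenius norm on $\{{\bf 0}\preceq\bB\preceq\bI\}$.

Third, differentiate the multivariate Beta integral and use $\psi_1(x)=1/x+O(x^{-2})$ for the trigamma function. This gives
\begin{align}
\Var\mL_w(\bF_0)&=\sum_{i=0}^{d-1}\Big[w^2\psi_1\Big(\frac{m_1-i}2\Big)+(1-w)^2\psi_1\Big(\frac{m_2-i}2\Big)-\psi_1\Big(\frac{n-i}2\Big)\Big]\nonumber\\
&=\frac{2d\,(w-w_*)^2}{n\,w_*(1-w_*)}+O\Big(\frac{d^2}{n^2}\Big).\label{var}
\end{align}
The same integral gives $-\E\log|\bB|\le Cd$.

For any matrix $\bM$ put $R(\bM)=\sum_i\min\{s_i(\bM)^2,1\}$, where the $s_i$ are its singular values.

\begin{lemma}\label{lemcomp}
For each $\eta>0$ there is $c_\eta>0$ with the following property. If $\bA$ is symmetric of order $a$ and $\bH$ is an $a\times b$ Haar matrix with $b\ge2$, then $R(\bH'\bA\bH)\ge c_\eta(b/a)^2R(\bA)$ with probability at least $1-\eta$.
\end{lemma}

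\begin{proof}
Let $q=\lfloor b/2\rfloor\ge b/3$. Realize the column space of $\bH$ as that of a standard normal matrix, and let $\bG_1,\bG_2$ be two disjoint blocks of $q$ of its columns. For $L\ge1$, the event $\Omega=\{\|\bG_1\|,\|\bG_2\|\le L\sqrt a\}$ has probability at least $1-4/L$. On $\Omega$, the matrix $\bM=\bG_1'\bA\bG_2/a$ satisfies $R(\bM)\le L^4R(\bH'\bA\bH)$.

Let $\bar\bA$ be obtained from $\bA$ by replacing each eigenvalue $x$ by $\min(|x|,1)$, and put $\bar\bM=\bG_1'\bar\bA\bG_2/a$. Given $\bG_2$, the matrix $\bM\bM'$ is distributed as $\bG\bG_2'\bA^2\bG_2\bG'/a^2$, with $\bG$ a $q\times q$ standard normal matrix. This expression is monotone in $\bA^2$, so $R(\bM)$ is stochastically at least $R(\bar\bM)$. On $\Omega$ we have $\|\bar\bM\|\le L^2$, and hence $R(\bar\bM)\ge L^{-4}\|\bar\bM\|_F^2$.

A nonnegative quadratic form $Q$ in centered normal variables satisfies $\E e^{-xQ}\le(1+2x\E Q)^{-1/2}$ for $x>0$. Hence $\P(Q<u\E Q)\le\sqrt{eu}$. Apply this first to $\bG_1$ and then to $\bG_2$. With probability at least $1-2\sqrt{eu}$,
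\[
\|\bar\bM\|_F^2\ge u^2(q/a)^2\|\bar\bA\|_F^2=u^2(q/a)^2R(\bA).
\]
Now take $L$ large and $u$ small.
\end{proof}

\begin{lemma}\label{lemdet}
Let $\bT$ be symmetric with eigenvalues $\tau_i$, and let $\varepsilon\bI\preceq\bB\preceq(1-\varepsilon)\bI$. Then
\[
h(\bB):=\log|\bI+(e^{\bT}-\bI)\bB|-\tr\bT\bB\ \ge\ 2\varepsilon\sum_i\log\cosh(\tau_i/2).
\]
\end{lemma}

\begin{proof}
We may take $\bT$ diagonal and drop the coordinates with $\tau_i=0$. Put $\bD=e^{\bT}-\bI$.

Suppose first that all $\tau_i$ have the same sign. The determinant then equals $|\bI\pm\bD_0\bB\bD_0|$ with $\bD_0=(\pm\bD)^{1/2}$, so $h$ is concave on $\{{\bf 0}\preceq\bB\preceq\bI\}$. The extreme points of this set are the projections $\bU\bU'$. At such a point $h=\log|\bU'e^{\bT}\bU|-\tr\bU'\bT\bU$, which is nonnegative by Jensen's inequality in an eigenbasis of $\bU'e^{\bT}\bU$. So $h\ge0$ on the whole set. Write $\bB=2\varepsilon(\bI/2)+(1-2\varepsilon)\bB_1$ with ${\bf 0}\preceq\bB_1\preceq\bI$. Concavity gives $h(\bB)\ge2\varepsilon h(\bI/2)$, which is the claim.

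In general, split the coordinates by the sign of $\tau_i$. The diagonal blocks of $\bD^{-1}+\bB$ are $\bN_+$ and $-\bN_-$, with $\bN_+$ and $\bN_-$ positive definite. Its determinant has absolute value
\[
|\bN_+|\,|\bN_-+\bB_{-+}\bN_+^{-1}\bB_{+-}|\ \ge\ |\bN_+|\,|\bN_-| .
\]
Hence $|\bI+\bD\bB|\ge|\bI+\bD_+\bB_{++}|\,|\bI+\bD_-\bB_{--}|$, and the first case applies to each block.
\end{proof}

\begin{proof}[Proof of part (a)]
For positive definite $\bA$, the quantities $R(\bA-\bI)$, $R(\bA^{-1}-\bI)$ and $R(\log\bA)$ agree up to absolute constant factors. Apply Lemma \ref{lemcomp} to $\Theta-\bI$ and $\bH_1$, and then to $(\bH_1'\Theta\bH_1)^{-1}-\bI$ and $\bH_2$. With probability at least $1-2\eta$, the matrix $\bT=\log\Theta_*$ satisfies $R(\bT)\ge c\,c_\eta^2(d/p)^2\rho^2$.

Put $V=\sum_i\log\cosh(\tau_i/2)$, so that $V\ge cR(\bT)$ and $\|\bT\|_F\le C(\sqrt V+V)$. Since $d\ge cp(n-p)/n$, the hypothesis on $\rho$ implies that $nV/d\to\infty$ in probability. By \eqref{couple} and Lemma \ref{lemdet}, with probability tending to one,
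\[
\mL_*(\Theta_*^{1/2}\bF_0\Theta_*^{1/2})-t_{w_*}\le\{\mL_*(\bF_0)-t_{w_*}\}-\tr\bT(\bB-w_*\bI)-2\varepsilon V .
\]
The term in braces is $O_P(d/n)$ by \eqref{var} and Chebyshev's inequality. Given $\bT$, the trace has mean zero, and by \eqref{poin} its variance is at most $C(V+V^2)/n$. Both terms are therefore $o_P(V)$, and the test rejects with probability tending to one.
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
After interchanging the samples if necessary, $\delta>0$. Put $Y(s)=\mL_{c_1}(e^s\bF_0)-\E_0\mL$. This function has first derivative in $[-d,d]$ and second derivative in $[-d/4,0]$. Hence
\begin{equation}\label{taylor}
Y(s)\ge Y(0)+(c_1d-\tr\bB)s-ds^2/8 .
\end{equation}
By \eqref{poin} and \eqref{var}, $Y(0)$ and $\tr\bB-w_*d$ are $O_P(1)$, and $t_{c_1}-\E_0\mL=O(1)$. The right side of \eqref{taylor} is thus $d(\delta s-s^2/8)+o_P(d)$. It tends to $+\infty$ for $0<s<8\delta$, which proves (b).

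For (c), let $M(s)=\E Y(s)$, a concave function. By \eqref{taylor}, $M(4\delta)\ge\delta^2d$ for large $n$. By \eqref{couple} and $\bI+(e^s-1)\bB\succeq e^s\bB$,
\[
M(s)\le-c_2ds-\E\log|\bB|\le d(C-c_2s).
\]
So $M$ has a zero $\sigma_n\in[4\delta+\delta^2,K]$ for some constant $K$. By concavity, for $0\le u\le\delta^2$,
\[
M(\sigma_n-u)\ge\delta^2du/K,\qquad M(\sigma_n+u)\le-\delta^2du/K .
\]
By \eqref{couple}, \eqref{poin} and \eqref{var}, $\Var Y(s)\le C$ for $0\le s\le K+1$. Take $u=L/d$, with $L$ a large constant. By Chebyshev's inequality, $Y(\sigma_n-u)>z$ and $Y(\sigma_n+u)<-z$ hold together with probability at least $1/2$. On this event $Y$ stays in $[-z,z]$ on a set of $s$ of length at least $2z/d$, because its slope is at most $d$ in absolute value. By Fubini's theorem, some $s_n\in[\sigma_n-u,\sigma_n+u]$ satisfies $\P(|Y(s_n)|\le z)\ge z/(2L)$.
\end{proof}

\end{document}
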